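# Pointwise Convergence of Distributed RBF Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The representation of a function by a distributed RBF (radial-basis-function) network is known to converge in the mean. In this paper we ask when it converges pointwise. Kernels are assumed to be square integrable and to satisfy Calderón's admissibility condition.

First, for every integrable radial kernel, convergence is proved at all Lebesgue points of every $f\in L^p(R^r)$, $1\le p<\infty$. Next, without any symmetry, almost everywhere convergence is proved for $1<p<\infty$ whenever the kernel is integrable against $\sqrt{\log(2+|x|)}$. For $r\ge2$ this weight is the exact threshold among nondecreasing doubling weights. Below it, the network of a bounded continuous integrable function can diverge almost everywhere.

Finally, almost everywhere convergence on $L^1\cap L^2$ for all radial kernels, integrable or not, is shown to be equivalent to that of spherical Fourier integrals. We do not settle the latter problem for $r\ge2$, but we prove convergence on $L^1\cap L^2$ for the radial kernels that satisfy a logarithmic strengthening of admissibility.

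## I. Introduction

An RBF network with kernel $K$ is a finite linear combination of the functions $K((x-b)/\tau)$. In [1], Park replaces the sum by an integral over all centroids $b$ and all smoothing factors $\tau>\varepsilon$, with weights given by the wavelet transform of a target $f$. He shows that if $K$ is radial, square integrable and admissible, then this distributed network $I_\varepsilon f$ tends to $f$ in $L^2$ for each $f\in L^1\cap L^2$. This is a form of Calderón's reproducing formula [2].

Since a network is evaluated at individual inputs, it is natural to ask whether $I_\varepsilon f(x)\to f(x)$ under these hypotheses. One may also ask what is gained from the radial symmetry stressed in [1]. Convergence in the mean requires only that the admissibility integral be the same in all directions.

Pointwise inversion has been studied under other hypotheses. In [3], almost everywhere convergence in one variable is deduced from Carleson's theorem [4]. In [5]-[8], convergence in norm and pointwise is established in several variables. The multivariate results known to us ask more of the kernel than integrability and admissibility. The standard extra hypothesis is a finite logarithmic moment, imposed on the autocorrelation of $K$ or on a radial majorant of it.

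The first objective of this paper is to determine how much decay an integrable kernel really needs. In section III we show that a radial kernel needs none. For a general kernel and $1<p<\infty$, a moment of order $\sqrt{\log|x|}$ suffices. For $r\ge2$, no weaker moment given by a nondecreasing doubling weight does. Thus radial symmetry, which is inessential in the mean, is decisive for pointwise convergence.

Another objective is to treat the nonintegrable radial kernels allowed in [1]. In section IV we show that the almost everywhere version of Park's theorem is equivalent to the almost everywhere convergence of spherical Fourier integrals on $L^1\cap L^2$. To our knowledge that problem is open for $r\ge2$. We also prove Park's theorem in its almost everywhere form when the admissibility integral remains finite with an extra logarithmic factor.

Throughout the paper, $|\cdot|$ is the Euclidean norm on $R^r$, and $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. We write $g_t(x)=t^{-r}g(x/t)$, $\tilde g(x)=g(-x)$ and $\gamma(x)=e^{-\pi|x|^2}$. A function is band-limited if its Fourier transform has compact support. $Mf$ is the Hardy-Littlewood maximal function, and

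$$S_Rf(x)=\int_{|\xi|\le R}\hat f(\xi)e^{2\pi ix\cdot\xi}d\xi .$$

A *weight* is a nondecreasing function $w:[0,\infty)\to[1,\infty)$. It is *doubling* if $w(2t)\le Cw(t)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

## II. Distributed RBF networks

We call $K$ an *admissible kernel* if it is real, belongs to $L^2(R^r)$, and satisfies

$$\int_0^\infty|\hat K(t\xi)|^2\,\frac{dt}{t}=1\quad\text{for almost every }\xi. \tag{1}$$

For radial $K$ this is the hypothesis of Theorem 2 of [1], normalized so that $c_K=1$. The function $\Psi=K*\tilde K$ is even, bounded and continuous, and $\hat\Psi=|\hat K|^2$. The distributed network of $f$ is

$$I_\varepsilon f(x)=\int_\varepsilon^\infty\!\!\int_{R^r}\Big\langle f,K\Big(\frac{\cdot-b}{\tau}\Big)\Big\rangle K\Big(\frac{x-b}{\tau}\Big)\,db\,\frac{d\tau}{\tau^{2r+1}}=\int_\varepsilon^\infty f*\Psi_\tau(x)\,\frac{d\tau}{\tau}. \tag{2}$$

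By Hölder's inequality, $|f*\Psi_\tau|\le\tau^{-r/p}\|f\|_p\|\Psi\|_{p'}$. Hence (2) converges absolutely at every $x$ if $f\in L^1$. If $K\in L^1$, it does so for all $f\in L^p$ with $1\le p<\infty$, and $I_\varepsilon f(x)$ depends continuously on $f\in L^p$. Put

$$I_*f=\sup_{\varepsilon>0}|I_\varepsilon f|,\qquad \Phi=\int_1^\infty\Psi_t\,\frac{dt}t,\qquad m(\xi)=m_K(\xi)=\int_1^\infty|\hat K(t\xi)|^2\frac{dt}t .$$

Then $I_\varepsilon f=f*\Phi_\varepsilon$ and $\|m\|_1=\|K\|_2^2/r$. For $f\in L^1$, Fubini's theorem gives

$$I_\varepsilon f(x)=\int\hat f(\xi)\,m(\varepsilon\xi)\,e^{2\pi ix\cdot\xi}d\xi . \tag{3}$$

By (1), $m(\varepsilon\xi)$ increases to $1$ almost everywhere as $\varepsilon\to0$. So $I_\varepsilon f\to f$ uniformly for Schwartz functions $f$. By the usual density argument, an estimate $\|I_*f\|_p\le C\|f\|_p$ therefore implies convergence almost everywhere and in $L^p$.

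If $|\hat K(\xi)|=\eta(|\xi|)$ is radial, then $m(\varepsilon\xi)=\int_{\varepsilon|\xi|}^\infty\eta(\tau)^2d\tau/\tau$, and (3) becomes

$$I_\varepsilon f(x)=\int_0^\infty S_{\tau/\varepsilon}f(x)\,\eta(\tau)^2\,\frac{d\tau}{\tau}. \tag{4}$$

In one variable, this is the link with Carleson's theorem used in [3].

We now consider in turn integrable radial kernels, integrable kernels without symmetry, and radial kernels that need not be integrable.

## III. Convergence and divergence theorems for integrable kernels

**Theorem 1:** Let $K$ be an integrable admissible kernel such that $|\hat K|$ is radial. (This holds if $K$ is radial or $r=1$.) Then $\Phi$ has an integrable radially decreasing majorant, and $\int\Phi=1$. Consequently, for $f\in L^p(R^r)$ with $1\le p<\infty$, we have $I_*f\le CMf$, and $I_\varepsilon f\to f$ in $L^p$ and at every Lebesgue point of $f$.

<u>Proof</u>: The function $\Psi$ is radial and integrable. Let $\omega$ be the area of the unit sphere. The substitution $s=|x|/t$ gives

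$$\Phi(x)=\frac{G(|x|)}{\omega|x|^r},\qquad G(\rho)=\int_{|y|<\rho}\Psi(y)\,dy .$$

Compare $G$ with

$$G_0(\rho)=\int\Psi(y)\gamma(y/\rho)\,dy=\int\hat\Psi(\xi/\rho)\gamma(\xi)\,d\xi\ \ge 0 .$$

By (1), $\int_0^\infty G_0\,d\rho/\rho=1$. Moreover,

$$\int_0^\infty|G-G_0|\,\frac{d\rho}\rho\le\|\Psi\|_1\int_0^\infty\big|1_{s<1}-e^{-\pi s^2}\big|\,\frac{ds}s<\infty .$$

Hence $G\in L^1(d\rho/\rho)$. Let $a_j$ be the maximum of $|G|$ on $[2^j,2^{j+1}]$. Then

$$a_j\le\frac1{\log2}\int_{2^j}^{2^{j+1}}|G|\,\frac{d\rho}\rho+\int_{2^j\le|y|\le2^{j+1}}|\Psi|\,dy,$$

so $\sum_{j\in Z}a_j<\infty$. Thus $\omega^{-1}\sum_ja_j2^{-jr}1_{|x|\le2^{j+1}}$ is the required majorant. Since $f*\Phi_\varepsilon\to f$ for Schwartz $f$, we have $\int\Phi=1$. The remaining assertions are the standard properties of such approximate identities [9], [10]. □

Without symmetry, the mass of $\Psi$ may concentrate along narrow sets of directions, and a different argument is needed.

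**Theorem 2:** Let $K$ be an admissible kernel satisfying one of the following conditions:

(a) $\int|K(x)|\sqrt{\log(2+|x|)}\,dx<\infty$;

(b) $|K|$ is dominated by an integrable radial function.

Then for $1<p<\infty$ and $f\in L^p(R^r)$ we have $\|I_*f\|_p\le C\|f\|_p$, and $I_\varepsilon f\to f$ almost everywhere and in $L^p$.

<u>Proof</u>: Assume (a), and put $\ell(x)=\sqrt{\log(2+|x|)}$. Since $\hat K$ is continuous, (1) forces $\int K=0$. Choose a real radial Schwartz function $\chi$ such that $\hat\chi$ is supported in $1/2\le|\xi|\le2$ and $\sum_j\hat\chi(2^{-j}\xi)^2=1$ for $\xi\ne0$. Write $\chi^j=\chi_{2^{-j}}$. We first show that

$$\sum_{j\in Z}\|K*\chi^j\|_1^2<\infty . \tag{5}$$

By duality, it suffices to bound $\int KF$ uniformly over finite sums $F=\sum_j\chi^j*g_j$, where the $g_j$ are real, $c_j=\|g_j\|_\infty$, and $\sum c_j^2\le1$. Split $F=F_-+F_+$ according as $j\le0$ or $j>0$. By the Cauchy-Schwarz inequality,

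$$|F_-(x)-F_-(0)|\le C\sum_{j\le0}c_j\min(1,2^j|x|)\le C\ell(x).$$

Since $\int K=0$, it follows that $|\int KF_-|\le C\int|K|\ell$.

To treat $F_+$, let $E_k$ denote averaging over the dyadic cubes of side $2^{-k}$. The function $u=\chi^j*g_j$ satisfies $|\nabla u|\le C2^jc_j$. Since $\hat\chi$ vanishes near $0$, we also have $u=\operatorname{div}V$ with $|V|\le C2^{-j}c_j$. These two facts give

$$|E_ku-u|\le C2^{j-k}c_j,\qquad |E_ku|\le C2^{k-j}c_j .$$

Hence $|E_0F_+|\le C$, and

$$\sum_{k\ge0}\|(E_{k+1}-E_k)F_+\|_\infty^2\le C\sum_k\Big(\sum_j2^{-|j-k|}c_j\Big)^2\le C .$$

The Azuma-Hoeffding inequality states that a martingale with increments bounded by $d_k$ deviates from its initial value by more than $\lambda$ with probability at most $2\exp(-\lambda^2/(2\sum d_k^2))$. On each cube $Q=n+[0,1)^r$, $n\in Z^r$, it yields

$$|\{x\in Q:|F_+(x)|>\lambda\}|\le Ce^{-c\lambda^2}.$$

Let $X=\{|F_+|>A\ell\}$. Then $\int_{X\cap Q}F_+^2\le C(2+|n|)^{-cA^2}$, which is summable in $n$ for a large fixed $A$. Therefore

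$$\int|KF_+|\le A\int|K|\ell+C\|K\|_2,$$

and (5) is proved.

Let $R_k$ be the Riesz transform with multiplier $-i\xi_k/|\xi|$. On the support of $\hat\chi$ this multiplier agrees with a Schwartz function. By scaling, $\|K*R_k\chi^j\|_1\le C\|K*\chi^j\|_1$. So by (5) the series

$$\Theta^k=\sum_j(K*R_k\chi^j)*(\tilde K*\chi^j)$$

converges in $L^1$. Its Fourier transform is $-i\xi_k|\xi|^{-1}|\hat K(\xi)|^2$, so $\Theta^k$ is odd.

Suppose $\hat f\in C_c^\infty(R^r\setminus\{0\})$. Then $f*\Psi_t=-\sum_k(R_kf)*\Theta^k_t$, and oddness gives

$$\int_\varepsilon^Tf*\Psi_t(x)\frac{dt}t=-\frac12\sum_{k=1}^r\int\Theta^k(y)\Big[\int_{\varepsilon<|t|<T}R_kf(x-ty)\,\frac{dt}t\Big]dy .$$

The supremum over $\varepsilon$ and $T$ of the modulus of the bracket is a maximal Hilbert transform along the direction $y$. By the one-dimensional theorem, it is bounded on $L^p$ uniformly in $y$. Minkowski's inequality now gives $\|I_*f\|_p\le C\|f\|_p$. Such $f$ are dense in $L^p$, and Fatou's lemma extends the estimate to all of $L^p$.

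Now assume (b). By Theorem 1 we may take $r\ge2$. We have $|\Psi(x)|\le\psi(|x|)$ with $\int_0^\infty\psi(\rho)\rho^{r-1}d\rho<\infty$. Let $\Psi^\circ$ be the average of $\Psi$ over rotations. It is radial and integrable, and its Fourier transform is nonnegative with integral $1$ against $dt/t$ along rays. So the proof of Theorem 1 bounds its contribution to (2) by $CMf$.

Put $\Omega_\rho(\theta)=(\Psi-\Psi^\circ)(\rho\theta)$ for $|\theta|=1$. In polar coordinates, the contribution of $\Psi-\Psi^\circ$ is

$$\int_0^\infty\rho^{r-1}\Big[\int_{|y|>\varepsilon\rho}f(x-y)\frac{\Omega_\rho(y/|y|)}{|y|^r}\,dy\Big]d\rho .$$

For bounded $\Omega$ of mean zero, the maximal truncated singular integral with kernel $\Omega(y/|y|)|y|^{-r}$ has norm at most $C\|\Omega\|_\infty$ on $L^p$ ([11]; section 5.2 of [10]). Each $\Omega_\rho$ has mean zero, and $|\Omega_\rho|\le2\psi(\rho)$. Minkowski's inequality completes the proof. □

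Theorem 2 relaxes the logarithmic hypothesis in two ways. Condition (a) halves the power of the logarithm, and condition (b) removes the logarithm from the radial majorant. The exponential estimate for $F_+$ is of the type found in [12] and [13], and the passage to odd kernels is the method of rotations of [11]. What we add is that each of the two factors of $\Psi$ needs only half a logarithm for the Riesz transforms of $\Psi$ to be integrable.

The next theorem shows that the exponent $1/2$ cannot be lowered.

**Theorem 3:** Let $r\ge2$, and let $w$ be a doubling weight with

$$\liminf_{t\to\infty}\frac{w(t)}{\sqrt{\log t}}=0 .$$

Then there is an even band-limited admissible kernel $K$ with $\int|K(x)|w(|x|)dx<\infty$ such that:

(i) for some bounded continuous $f\in L^1(R^r)$, we have $\limsup_{\varepsilon\to0}|I_\varepsilon f(x)|=\infty$ for almost every $x$;

(ii) each $I_\varepsilon$ is unbounded on $L^p$ for every $p\in(1,\infty)$ other than $2$.

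<u>Proof</u>: By a *system* we mean a finite list $q_1,\dots,q_D$ of trigonometric polynomials on $R^r$ with nonzero real frequencies, such that no line through the origin contains frequencies of two different $q_i$. We put $q=\sum q_i$. For a multiplier $m$, let $m[\varepsilon]q$ be the polynomial obtained by multiplying the coefficient of $q$ at each frequency $\xi$ by $m(\varepsilon\xi)$. The plan is to build kernels of small weighted norm which recover $q_1,q_2,\dots$ one after another as $\varepsilon$ decreases.

*Step 1: One system.* Given a system and $\sigma\ge1$, we construct a real even Schwartz function $k$ and numbers $\varepsilon_1,\dots,\varepsilon_D>0$ with these properties:

(P1) $k$ satisfies (1) for every $\xi\ne0$, and $\hat k$ is supported in a compact subset of $\{0<|\xi|\le1/\sigma\}$.

(P2) For all $j$, we have $|m_k[\varepsilon_j]q-(q_1+\dots+q_j)|\le1$, and $\varepsilon_j|\xi|<1/\sigma$ for each frequency $\xi$ of $q$.

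(P3) $\int|k(x)|w(|x|)dx\le1$.

Fix a smooth even function $\beta$ with $0\le\beta\le1$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Let $\mathcal L_i$ be the set of lines spanned by the frequencies of $q_i$. For each such line $l$, with unit vector $\theta$, write $\xi=s\theta+\zeta$ with $\zeta\perp\theta$, and put

$$u_l(\xi)=\big(\beta(s/L)-\beta(s/L_0)\big)\,\beta(|\zeta|),\qquad L\ge2L_0 .$$

Tubes about distinct lines have bounded intersection. We may therefore fix $L_0\ge2$ so that the $u_l$ have disjoint supports for all $L$. The radial function

$$B(\xi)=\beta\big(|\xi|/(3L)\big)-\beta(|\xi|)$$

equals $1$ on these supports. It vanishes outside $1<|\xi|<N$, where $N=6L$. Define

$$U_0=B+\sum_l\Big(\cos\frac{\pi u_l}2-1\Big),\qquad U_i=\sum_{l\in\mathcal L_i}\sin\frac{\pi u_l}2\quad(1\le i\le D).$$

Then $\sum_{i=0}^DU_i^2=B^2$. Set

$$\varepsilon_i=\frac1{\sigma N^{i+1}},\qquad \hat k(\xi)=a\sum_{i=0}^DU_i(\xi/\varepsilon_i),\qquad a^{-2}=\int_0^\infty B(t\theta)^2\frac{dt}t=\log L+O(1).$$

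The terms of $\hat k$ live in the disjoint shells $\varepsilon_i<|\xi|<N\varepsilon_i$, and the measure $dt/t$ is dilation invariant. This proves (P1), and shows that for every unit vector $\theta$,

$$m_k(\varepsilon_j\theta)=\sum_{i=0}^j\mu_i(\theta),\qquad \mu_i(\theta)=a^2\int_0^\infty U_i(t\theta)^2\frac{dt}t,\qquad\sum_{i=0}^D\mu_i(\theta)=1 .$$

Let $\xi$ be a frequency of $q_i$, and let $\theta=\xi/|\xi|$. Then $\mu_i(\theta)\ge a^2\log(L/(2L_0))$, which tends to $1$ as $L\to\infty$. Since $|\hat k|\le a$, we also have

$$|m_k(\varepsilon_j\xi)-m_k(\varepsilon_j\theta)|\le a^2\big|\log|\xi|\big|\to0 .$$

Thus $m_k(\varepsilon_j\xi)$ tends to $1$ if $i\le j$ and to $0$ if $i>j$. Hence (P2) holds for all large $L$.

For (P3), let $F$ be smooth with $F(0)=0$. Considering $|s|\le2L_0$ and $|s|>2L_0$ separately, we find

$$F(u_l)=F\big(\beta(s/L)\beta(|\zeta|)\big)+\Big[F\big((1-\beta(s/L_0))\beta(|\zeta|)\big)-F\big(\beta(|\zeta|)\big)\Big].$$

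The bracket is a $C_c^\infty$ function independent of $L$. Therefore $\hat k/a$ is a sum of a fixed number of functions $\hat\varphi(T\xi)$. Here each $\varphi$ is a Schwartz function independent of $L$, and $T$ is an invertible symmetric matrix with $\|T\|\le\rho=\sigma N^{D+1}$. The inverse transform of such a term has weighted norm

$$\int|\varphi(y)|\,w(|Ty|)\,dy\le Cw(\rho),$$

because $w$ is doubling. Since $\log\rho=(D+1)\log L+O(1)$, we obtain

$$\int|k(x)|w(|x|)dx\le C\,\frac{w(\rho)}{\sqrt{\log\rho}},$$

with $C$ independent of $L$. As the real parameter $L$ varies, $\rho$ takes all large values. So (P3) holds for some arbitrarily large $L$.

*Step 2: A sequence of systems.* Let systems $(q_i^n)_i$, $n\ge1$, be given, with sums $q^n$. Apply Step 1 successively with parameters $\sigma_n$, obtaining $k^n$ and $\varepsilon_{n,j}$. We take $\sigma_1=1$. We choose $1/\sigma_{n+1}$ smaller than the modulus of every point of $\operatorname{supp}\hat k^n$, and of every point $\varepsilon_{n,j}\xi$ with $\xi$ a frequency of $q^n$. Put

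$$K=\sum_{n\ge1}2^{-n/2}k^n .$$

By (P3), $\int|K|w<\infty$. The function $\hat K$ is bounded and supported in the unit ball, so $K\in L^2$. The $\hat k^n$ have disjoint supports. Hence $K$ satisfies (1), and $m=\sum2^{-n}m_{k^n}$ is continuous off the origin.

At the points $\varepsilon_{n,j}\xi$ we have $m_{k^i}=1$ for $i<n$ and $m_{k^i}=0$ for $i>n$. So (P2) gives

$$\big|m[\varepsilon_{n,j}]q^n-2^{-n}(q_1^n+\dots+q_j^n)\big|\le|q^n|+1 . \tag{6}$$

Let $f_{n,\Lambda}(x)=\gamma(x)q^n(\Lambda x)$. By (3), the operator $I_{\varepsilon/\Lambda}$ maps $\gamma(x)e^{2\pi i\Lambda\xi\cdot x}$ to

$$e^{2\pi i\Lambda\xi\cdot x}\int\gamma(\zeta)\,m(\varepsilon\xi+\varepsilon\zeta/\Lambda)\,e^{2\pi ix\cdot\zeta}d\zeta .$$

Dominated convergence therefore yields

$$\sup_x\big|I_{\varepsilon_{n,j}/\Lambda}f_{n,\Lambda}(x)-\gamma(x)\,(m[\varepsilon_{n,j}]q^n)(\Lambda x)\big|\to0\quad\text{as }\Lambda\to\infty. \tag{7}$$

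It remains to choose the systems. Those with odd $n$ will give (i), and those with even $n$ will give (ii).

*Step 3: The systems for odd $n$.* Consider the words $v$ of length less than $d$ in the letters $\pm1$, viewed as the nodes of a binary tree. Let $D$ be their number. Give each node a coordinate $t_v$ on the torus $(R/Z)^D$, and put $s_v=\operatorname{sign}\cos2\pi t_v$. Almost every point of the torus determines a path from the root, which moves from $v$ to the word $v$ followed by $s_v$. The successive signs along this path are the steps of a simple random walk.

Let $h=\lceil d^{3/4}\rceil$. Put $\Delta_v=s_v/h$ if the path visits $v$ before the walk has reached $\pm h$, and $\Delta_v=0$ otherwise. Then $|\sum_v\Delta_v|\le1$.

Order the nodes by the value of $\sum_kv_k2^{-k}$. A node on the path precedes all later nodes of the path if $s_v=1$, and follows them all if $s_v=-1$. Thus all positive terms $\Delta_v$ precede all negative ones. By Kolmogorov's inequality, the walk avoids $\pm h$ for $d$ steps with probability at least $1-d/h^2$. On that event, some partial sum of the $\Delta_v$ is at least $(d-h)/(2h)$. As $d\to\infty$, the probability tends to $1$ and this lower bound tends to infinity.

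Each frequency $\kappa\in Z^D$ of $\Delta_v$ has $\kappa_v\ne0$, and has $\kappa_u=0$ unless $u$ is $v$ or an ancestor of $v$. So frequencies belonging to different nodes are linearly independent.

Replace the $\Delta_v$ by their Fejér means of one common high order, and list these as $P_1,\dots,P_D$ in the above order. Fejér means preserve the bound on the sum and converge in measure. Hence, given $\delta>0$, we can arrange that $|\sum P_i|\le1$ everywhere, and that

$$\max_j|P_1+\dots+P_j|>8^n$$

on an open set of measure greater than $1-\delta$.

Choose $e_1,\dots,e_D\in R^r$ so that the map $\kappa\mapsto\sum\kappa_ie_i$ sends independent pairs of integer vectors to independent pairs. Almost every choice works, because $r\ge2$. Then the functions

$$q_i^n(x)=P_i(e_1\cdot x,\dots,e_D\cdot x)$$

form a real system with $|q^n|\le1$. By the Riemann-Lebesgue lemma, the map $x\mapsto(\Lambda e_i\cdot x)_i$ carries the uniform distribution on $\{|x|\le n\}$ to a measure that tends weakly to Haar measure as $\Lambda\to\infty$. If $\delta$ is small enough, it follows that for all large $\Lambda$,

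$$\max_j\big|(q_1^n+\dots+q_j^n)(\Lambda x)\big|>8^n \tag{8}$$

on $\{|x|\le n\}$, outside a set of measure at most $2^{-n}$.

*Step 4: The systems for even $n$.* Let $p_n=2+1/n$. By Khinchin's inequality there are signs $s_1,\dots,s_J$ such that $\sum_js_je^{2\pi ijx_1}$ has $L^{p_n}$ norm at most $C\sqrt J$ over a period. The same sum without signs has norm at least $cJ^{1-1/p_n}$.

Multiply the signed sum by $e^{2\pi ix_2}$ and normalize it in $L^{p_n}$. Let $q_1^n$ consist of the terms with $s_j=1$, and $q_2^n$ of the others. The frequencies $(j,1,0,\dots,0)$ span distinct lines, so this is a system. For large $J$, the norms over a period cell satisfy $\|q^n\|_{p_n}=1$ and $\|q_1^n\|_{p_n}\ge8^n$.

*Step 5: Conclusion.* Let $K$ be the kernel given by Step 2 for these systems. For odd $n$ we choose $\Lambda_n$ inductively, and write $f_n=f_{n,\Lambda_n}$ and $\mathcal E_n=\{\varepsilon_{n,j}/\Lambda_n\}_j$. We take $\Lambda_n$ so large that:

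- (8) holds, the supremum in (7) is at most $1$, and $\mathcal E_n\subset(0,1/n)$;
- $|I_\varepsilon f_i|\le2$ for odd $i<n$ and $\varepsilon\in\mathcal E_n$;
- $|I_\varepsilon f_n|\le2$ for odd $i<n$ and $\varepsilon\in\mathcal E_i$.

The second requirement can be met because $I_\varepsilon f_i\to f_i$ uniformly. The third can be met because $m$ has compact support, while $\hat f_{n,\Lambda}\to0$ locally uniformly as $\Lambda\to\infty$.

The function $f=\sum_{n\text{ odd}}2^{-n}f_n$ is continuous, and $|f|\le\gamma$. For $\varepsilon=\varepsilon_{n,j}/\Lambda_n$, these choices and (6) give

$$\big|I_\varepsilon f(x)-4^{-n}\gamma(x)(q_1^n+\dots+q_j^n)(\Lambda_nx)\big|\le4 .$$

By (8) and the Borel-Cantelli lemma, almost every $x$ satisfies $\max_{\varepsilon\in\mathcal E_n}|I_\varepsilon f(x)|\ge2^n\gamma(x)-4$ for all large odd $n$. This proves (i).

For even $n$, let $\Lambda\to\infty$. By periodicity, $\|f_{n,\Lambda}\|_{p_n}\to\|\gamma\|_{p_n}$. By (6) and (7), applied on large balls,

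$$\liminf_{\Lambda\to\infty}\|I_{\varepsilon_{n,1}/\Lambda}f_{n,\Lambda}\|_{p_n}\ge(4^n-2)\|\gamma\|_{p_n}.$$

By scaling, the norm of $I_\varepsilon$ on $L^{p_n}$ does not depend on $\varepsilon$, so it is at least $4^n-2$. If $I_\varepsilon$ were bounded on some $L^p$ with $p\ne2$, duality and interpolation would bound its norms uniformly for exponents near $2$. This contradiction proves (ii). □

Theorems 2 and 3 together give an exact criterion. Let $r\ge2$, $1<p<\infty$, and let $w$ be a doubling weight. Then $I_\varepsilon f\to f$ almost everywhere, for all $f\in L^p$ and all admissible $K$ with $\int|K(x)|w(|x|)dx<\infty$, if and only if

$$\liminf_{t\to\infty}\frac{w(t)}{\sqrt{\log t}}>0 .$$

The ordering of the tree in Step 3 is the classical divergent rearrangement of the Haar system due to Ul'yanov and Olevskii (see [14]). In [15] it is applied to directional Hilbert transforms. The new ingredient here is Step 1, which realizes an arbitrary ordering of directions by a kernel that satisfies (1) exactly and has small weighted norm.

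## IV. Radial kernels and spherical Fourier integrals

We now return to the hypotheses of [1], under which $K$ need not be integrable and $\hat K$ need not be bounded. A slight strengthening of admissibility is enough for almost everywhere convergence.

**Theorem 4:** Let $K$ be an admissible kernel with $|\hat K(\xi)|=\eta(|\xi|)$, and suppose that

$$\int_0^\infty\eta(\tau)^2\log(2+\eta(\tau))\,\frac{d\tau}\tau<\infty .$$

Then for $f\in L^1\cap L^2$ we have $\|I_*f\|_2\le C\|f\|_2$, and $I_\varepsilon f\to f$ almost everywhere.

<u>Proof</u>: Put $H(u)=\eta(e^u)^2$, so that $\int H=1$. Let $S(u)=S_{e^u}f(x)$, which is continuous in $u$. By (4), $I_\varepsilon f(x)=\int S(u+s)H(u)du$ with $s=-\log\varepsilon$. With $u_l=2^{-l}\lfloor2^lu\rfloor$, we have

$$S(u)=S(u_0)+\sum_{l\ge1}D_l(u),\qquad D_l(u)=S(u_l)-S(u_{l-1}).$$

The first term is controlled by

$$\sup_{k\in Z}|S(k)|\le Mf+\Big(\sum_k|S_{e^k}f-f*\gamma_{e^{-k}}|^2\Big)^{1/2}.$$

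By the maximal theorem and Plancherel's theorem, the right side has $L^2$ norm at most $C\|f\|_2$.

Next let

$$Q_l(x)^2=\sum_{k\in Z}\big|S((k+1)2^{-l})-S(k2^{-l})\big|^2 .$$

By orthogonality, $\|Q_l\|_2=\|f\|_2$. Also $|D_l|\le Q_l$ and $\int|D_l|^2du\le2^{-l}Q_l^2$. Splitting $H$ at the height $2^{l/2}$, and using the Cauchy-Schwarz inequality on the lower part, we get

$$\int|D_l(u+s)|H(u)\,du\le Q_l\Big(2^{-l/4}+\int_{H>2^{l/2}}H\,du\Big)$$

for every $s$. By hypothesis the factors in parentheses are summable in $l$, which proves the maximal estimate. □

The proof combines Kolmogorov's lacunary argument with the Rademacher-Menshov decomposition. Related criteria for radial maximal multipliers appear in [16]. The last theorem shows what it would take to remove the logarithm.

**Theorem 5:** Let $w$ be an unbounded weight. Let $\mathcal K_w$ be the class of radial band-limited admissible kernels with $|K(x)|\le Cw(|x|)(1+|x|)^{-r}$.

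(i) Let $f\in L^1(R^r)$, and let $\nu$ be a finite Borel measure such that $\sup_R|S_Rf|=\infty$ and $Mf<\infty$ hold $\nu$-almost everywhere. Then for some $K\in\mathcal K_w$ we have $\limsup_{\varepsilon\to0}|I_\varepsilon f|=\infty$ $\nu$-almost everywhere.

(ii) For each $r$, the following statements are equivalent:

- (A) $S_Rf\to f$ almost everywhere as $R\to\infty$, for every $f\in L^1\cap L^2$.
- (B) $I_\varepsilon f\to f$ almost everywhere, for every $f\in L^1\cap L^2$ and every radial admissible kernel.
- (C) $I_\varepsilon f\to f$ almost everywhere, for every $f\in L^1\cap L^2$ and every kernel in $\mathcal K_w$.

<u>Proof</u>: For $0<\delta<1/2$, fix a radial admissible Schwartz kernel $k^\delta$ whose transform is supported in $1-\delta<|\xi|<1$. Denote its operators by $I^\delta_\varepsilon$. By Theorem 1, $I_*^\delta f\le C_\delta Mf$. By (4), for each fixed $R$ we have $I^\delta_{1/R}f\to S_Rf$ uniformly as $\delta\to0$.

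We choose finite sets $\mathcal R_n\subset(0,\infty)$ and numbers $\delta_n,\sigma_n$ inductively, starting from $\sigma_0=1$. Put $g_n=\sum_{i<n}C_{\delta_i}Mf$. Since $S_Rf(x)$ is continuous in $R$, its supremum over rational $R$ is infinite $\nu$-almost everywhere. So there is a finite set $\mathcal R_n$ such that

$$\max_{R\in\mathcal R_n}|S_Rf|>2^n(g_n+n)+1 \tag{9}$$

outside a set of $\nu$-measure at most $2^{-n}$. Choose $\delta_n$ so that $|I^{\delta_n}_{1/R}f-S_Rf|\le1$ for all $R\in\mathcal R_n$.

Then choose $\sigma_n\ge2\sigma_{n-1}$ so large that $\sigma_n\ge\sigma_iR$ for all $i<n$ and $R\in\mathcal R_i$, and that

$$|(k^{\delta_n})_{\sigma_n}(x)|\le w(|x|)(1+|x|)^{-r}.$$

The last inequality can be achieved because its left side is at most $C_n(\sigma_n+|x|)^{-r}$, and $w(|x|)\ge C_n$ outside a bounded set.

Let $K=\sum_n2^{-n/2}(k^{\delta_n})_{\sigma_n}$. The terms have disjoint spectra inside the unit ball. Hence $K\in\mathcal K_w$, and

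$$I_\varepsilon f=\sum_{i\ge1}2^{-i}I^{\delta_i}_{\sigma_i\varepsilon}f .$$

Take $\varepsilon=1/(\sigma_nR)$ with $R\in\mathcal R_n$. The terms with $i<n$ contribute at most $g_n$. For $i>n$ we have $\sigma_i\varepsilon\ge1$, so by (3) these terms contribute at most $C\|f\|_1$ in total. Thus $I_*f\ge n-C\|f\|_1$ wherever (9) holds. By the Borel-Cantelli lemma, $I_*f=\infty$ $\nu$-almost everywhere. Since $|I_\varepsilon f|\le C\varepsilon^{-r}$, assertion (i) follows.

For (ii), suppose $S_Rf(x)\to f(x)$. Then $S_Rf(x)$ is bounded in $R$, so (4) and dominated convergence give $I_\varepsilon f(x)\to f(x)$. Hence (A) implies (B), and (B) obviously implies (C).

Assume (C). Applying (i) with $\nu$ a restriction of Lebesgue measure, we see that $\sup_R|S_Rf|<\infty$ almost everywhere for every $f$ in the Banach space $L^1\cap L^2$. By Banach's continuity principle, the map $f\mapsto\sup_R|S_Rf|$ is then continuous at $0$ with respect to convergence in measure on each ball. Since $S_Rf\to f$ on the dense class of Schwartz functions, (A) follows. □

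For $r=1$, statement (A) follows from Carleson's theorem, and the implication from (A) to (B) is that of [3]. For $r\ge2$, the localization principle of [17] shows that (A) is the usual convergence problem for spherical Fourier integrals on $L^2$.

Part (i) also shows, unconditionally, that integrability cannot be dropped from Theorem 1. The Fourier transform of the indicator of a ball is not integrable. So the uniform boundedness principle gives a continuous compactly supported $f$ with $\sup_R|S_Rf(0)|=\infty$. Take $\nu$ to be the point mass at $0$, and $w(t)=\log(e+t)$. We obtain a radial admissible kernel, belonging to $L^s$ for every $s>1$, for which $I_\varepsilon f(0)$ is unbounded.

In particular, consider the one-dimensional inversion at points of continuity quoted as formula (9) in [1], read as the limit of the truncations (2). It holds for integrable real wavelets by Theorem 1, but it does not follow from admissibility alone.

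## V. Concluding remarks

We have studied the pointwise behavior of distributed RBF networks with admissible kernels. An integrable radial kernel reproduces every $f\in L^p$, $1\le p<\infty$, at its Lebesgue points. Without symmetry, for $r\ge2$ and $1<p<\infty$, the moment $\sqrt{\log|x|}$ is the exact threshold for almost everywhere convergence among doubling weights. For the full class of radial kernels in [1] and $r\ge2$, we have not decided almost everywhere convergence on $L^1\cap L^2$. We have shown that it is equivalent to the spherical convergence problem, and have proved it under the hypothesis of Theorem 4.

Two issues remain for further study. One is the endpoint $p=1$ for kernels without symmetry, where the method of rotations gives no estimate. The other is whether the same threshold governs the finite networks obtained by discretizing (2).

## References

1. J. Park, "Nonlinear approximations using RBF neural networks."
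2. A. P. Calderón, "Intermediate spaces and interpolation, the complex method," Studia Mathematica, vol. 24, pp. 113-190, 1964.
3. M. Rao, H. Šikić, and R. Song, "Application of Carleson's theorem to wavelet inversion," Control and Cybernetics, vol. 23, pp. 761-771, 1994.
4. L. Carleson, "On convergence and growth of partial sums of Fourier series," Acta Mathematica, vol. 116, pp. 135-157, 1966.
5. S. Saeki, "On the reproducing formula of Calderón," Journal of Fourier Analysis and Applications, vol. 2, pp. 15-28, 1995.
6. B. Rubin, "The Calderón reproducing formula, windowed X-ray transforms, and Radon transforms in $L^p$-spaces," Journal of Fourier Analysis and Applications, vol. 4, pp. 175-197, 1998.
7. K. Li and W. Sun, "Pointwise convergence of the Calderón reproducing formula," Journal of Fourier Analysis and Applications, vol. 18, pp. 439-455, 2012.
8. F. Weisz, "Inversion formulas for the continuous wavelet transform," Acta Mathematica Hungarica, vol. 138, pp. 237-258, 2013.
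9. E. M. Stein and G. Weiss, Introduction to Fourier analysis on Euclidean spaces, Princeton University Press, 1971.
10. L. Grafakos, Classical Fourier analysis, third edition, Springer, 2014.
11. A. P. Calderón and A. Zygmund, "On singular integrals," American Journal of Mathematics, vol. 78, pp. 289-309, 1956.
12. S.-Y. A. Chang, J. M. Wilson, and T. H. Wolff, "Some weighted norm inequalities concerning the Schrödinger operators," Commentarii Mathematici Helvetici, vol. 60, pp. 217-246, 1985.
13. A. Seeger and W. Trebels, "Low regularity classes and entropy numbers," Archiv der Mathematik, vol. 92, pp. 147-157, 2009.
14. A. M. Olevskii, Fourier series with respect to general orthogonal systems, Springer, 1975.
15. G. A. Karagulyan, "On unboundedness of maximal operators for directional Hilbert transforms," Proceedings of the American Mathematical Society, vol. 135, pp. 3133-3141, 2007.
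16. A. Carbery, "Radial Fourier multipliers and associated maximal functions," in Recent progress in Fourier analysis, North-Holland, pp. 49-56, 1985.
17. A. Carbery and F. Soria, "Almost-everywhere convergence of Fourier integrals for functions in Sobolev spaces, and an $L^2$-localisation principle," Revista Matemática Iberoamericana, vol. 4, pp. 319-337, 1988.
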